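Claude

*Autonomous unpublished manuscript*

*Research article*

# The low-degree threshold for estimating a single index from weakly correlated non-stationary Gaussian time series

**Abstract:** Conditional single index $U$-statistics need a direction, which is commonly selected from a grid of size exponential in the number $d$ of basis functions. We ask how long a time series must be for this search to be avoidable. The covariates are Gaussian with a known separable covariance. Their $n\times n$ time correlation matrix $R$ is arbitrary, apart from having a bounded condition number and small off-diagonal entries. The response takes finitely many values, through known links that are bounded below, may vary with time, and have generative exponent $k\ge3$. For independent data the threshold is $n\approx d^{k/2}$. When the Hermite coefficients of order $k+1$ of the links stay away from zero, we show that it becomes, up to logarithmic factors,
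$$n\Big(\sqrt d+\sum_{s\ne t}R_{st}^{2k}\Big)^{k-2}= d^{k-1}.$$
Above this threshold, a polynomial-time procedure started from a weighted $U$-statistic is consistent. Below it, all polynomial estimators of polylogarithmic degree fail, provided the correlations are at most a suitable negative power of $\log d$. When the coefficients of order $k+1$ vanish and the dependence is evenly spread over time, the threshold is different, and we determine it too.

**Keywords:** single index model; weighted $U$-statistics; locally stationary time series; functional data; generative exponent; low-degree polynomials; cumulants

**Mathematics Subject Classification:** 62G08, 62M10, 62R10, 68Q17

## 1. Introduction and motivations

Conditional $U$-statistics were introduced by Stute [22] to estimate the regression of a function of several responses on their covariates. When the covariates are curves, kernel smoothing is slow. The functional single index model [1, 12] therefore replaces each curve by one of its projections. Bouzebda [3] brings these two ideas together for series that are locally stationary in the sense of [9, 25].

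The reduction is useful only once a good direction has been found. In [3, Remark 4.5], following [1, 18], the candidates are produced by expanding the direction in $d$ basis functions and listing all coefficient vectors on a grid. The list is exponentially long in $d$. Whether it can be avoided decides whether the method remains usable as the basis grows.

For independent Gaussian covariates this question is well understood. Damian, Pillaud-Vivien, Lee and Bruna [11] attach to a link its generative exponent $k$, the lowest degree of a polynomial of the index that is correlated with some function of the response. Exhaustive search needs on the order of $d$ observations. For $k\ge3$, statistical query methods and low-degree polynomial tests need about $d^{k/2}$, and that number suffices in polynomial time. Extensions to several indices are given in [10, 16].

Other sampling schemes are known to make some learning problems easier. For Boolean functions observed along a random walk this goes back to [5], and [8] obtains it for gradient descent. Randomly shifted inputs are treated in [7]. These works do not determine the threshold as a function of the dependence.

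The aim of this paper is to do so for Gaussian covariates with a separable covariance and a noisy, finitely valued response. Let $R$ be the time correlation matrix. We assume that it is known and well conditioned, with small off-diagonal entries. No stationarity, Markov property or decay with the lag is required. Put
$$S_j=\sum_{s\neq t}R_{st}^{2j}.$$
For a generic link of exponent $k$, meaning one whose next Hermite coefficient is also non-zero, the dependence enters through the single number $S_k$. Up to logarithms, the threshold is
$$n(\sqrt d+S_k)^{k-2}=d^{k-1}.\tag{1.1}$$
The upper bound is a polynomial-time algorithm. The lower bound holds for low-degree polynomial estimators, a standard model of efficient estimation [20], when the correlations are polylogarithmically small. It is not a hardness theorem for all algorithms.

Three consequences have no counterpart for independent data.

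- The generative exponent no longer determines the threshold. For a time-varying autoregression with coefficient of order $d^{-1/8}$ and $k=4$, the threshold is $d^{5/3}$ for generic links and $d^{7/4}$ for the others. With independent data it is $d^2$ for both.
- A dependent episode much shorter than $d$, in an otherwise independent series, can lower the threshold by a power of $d$.
- Whenever $S_k\gg\sqrt d$, it is easy to detect that the response depends on the covariates through a generic link, even where low-degree estimation fails. The lower bound must therefore be proved for estimation itself.

The algorithm starts from a weighted $U$-statistic of order two and improves it by tensor power iterations. The use of side information in such iterations goes back to [17], and the partial trace used when $S_k\le\sqrt d$ comes from [11, 14].

Our lower bound builds on the cumulant method of Schramm and Wein [20]; for later developments see [13, 21, 24]. The Gaussian bound of [20] needs independent additive noise, which our model lacks. We replace it by a dimension-free Markov–Bernstein inequality, and then sum squared Gaussian diagrams along their heaviest spanning trees.

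Section 2 gives the model and the assumptions. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 treats three examples, and Section 6 discusses what remains open. The proofs are in Section 7, and the Appendix states the classical results that they use.

## 2. Background and preliminaries

### 2.1. Notation

Fix an integer $k\ge3$ and a number $A\ge2$. The positive constants $c,C,C_1,\dots$, and those implicit in $\lesssim$, depend only on $k$ and $A$. Limits are taken as $d\to\infty$, and $n$, $R$ and the links may depend on $d$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Joint cumulants are denoted by $\kappa$. The set of $v$-tuples of distinct elements of $\{1,\dots,n\}$ is $I_n^v$.

Let $\mu$ be the standard normal law and $h_j$ its orthonormal Hermite polynomials. Put $\hat f(j)=\int fh_j\,d\mu$. The *rank* of $f$ is the least $j\ge0$ with $\hat f(j)\ne0$.

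### 2.2. Model

Let $\mathcal X_1,\dots,\mathcal X_n$ be centered, jointly Gaussian elements of a Hilbert space, with cross-covariance operators $R_{st}\Sigma$, where $R$ is a correlation matrix. The direction lies in the span of $e_1,\dots,e_d$, normalized so that $\langle\Sigma e_i,e_j\rangle=\delta_{ij}$.

Let $X_t\in\mathbb R^d$ be the vector of scores $\langle e_i,\mathcal X_t\rangle$. The $n\times d$ matrix $X$ with rows $X_t$ has independent $N(0,R)$ columns. For an unknown unit vector $\theta\in\mathbb R^d$, set $Z=X\theta$. Given the curves, the responses $Y_t\in\{0,\dots,M\}$ are independent, with
$$\mathbb P(Y_t=y\mid \mathcal X_1,\dots,\mathcal X_n)=p_t(y\mid Z_t).\tag{2.1}$$
The residuals of the curves after regression on the scores are independent of $(X,Y)$, so we take $(X,Y)$ as the data. Define
$$\rho=\max_{s\ne t}|R_{st}|,\qquad \hat p_{t,y}(j)=\int p_t(y\mid z)h_j(z)\,d\mu(z),\qquad \lambda_{t,j}^2=\sum_y\hat p_{t,y}(j)^2 .$$

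**Remark 2.1.** The overlap $\langle u,\theta\rangle^2$ is the relevant measure of accuracy for conditional $U$-statistics. Take $m$ independent observations and a bounded kernel $\varphi$, and let $\sum_jF_j$ be the Hermite expansion of $\mathbb E[\varphi(Y_1,\dots,Y_m)\mid X_1,\dots,X_m]$. The regression of $\varphi$ on the projections $\langle u,X_i\rangle$ has variance $\sum_{j\ge1}\langle u,\theta\rangle^{2j}\mathbb EF_j^2$. It approaches the full regression as the overlap tends to one, and a constant as the overlap tends to zero.

### 2.3. Efficient and low-degree estimators

We call $\theta$ *efficiently recoverable* if a randomized polynomial-time algorithm, working in real arithmetic and knowing $R$ and the coefficients $\hat p_{t,y}(j)$ for $j\le k+1$, returns a unit vector $\hat\theta$ with $\langle\hat\theta,\theta\rangle^2\to1$ in probability, uniformly in $\theta$.

For the lower bounds, let $\theta$ be uniform on the sphere and put $x=\theta\theta^\top-I/d$. Let $\mathcal P_D$ be the set of polynomials of total degree at most $D$ in the entries of $X$ and the indicators $\iota_{t,y}=\mathbb 1\{Y_t=y\}$, $1\le y\le M$. Their coefficients may depend on $R$ and on the links. Following [20], define
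$$\operatorname{Corr}_D=\sup\big\{\mathbb E\langle f,x\rangle:\ f\in\mathcal P_D^{\,d\times d},\ \mathbb E\|f\|^2\le1\big\}.$$
The least value of $\mathbb E\|f-x\|^2$ over $f\in\mathcal P_D^{d\times d}$ is $1-1/d-\operatorname{Corr}_D^2$. Thus $\operatorname{Corr}_D\to0$ means that degree $D$ gives no asymptotic improvement on ignoring the data.

### 2.4. Assumptions

**Assumption 1.** [Covariates] We have $A^{-1}I\preceq R\preceq AI$ and $d\le n\le d^k$.

**Assumption 2.** [Links] For all $t,y,z$,
$$p_t(y\mid z)\ge1/A,\qquad \lambda_{t,1}=\dots=\lambda_{t,k-1}=0,\qquad\lambda_{t,k}\ge1/A .$$
The links are of *type I* if $\lambda_{t,k+1}\ge1/A$ for all $t$, and of *type II* if $\lambda_{t,k+1}=0$ for all $t$.

**Assumption 3.** [Evenly spread dependence] $\displaystyle\max_s\sum_{t\ne s}R_{st}^{2k-2}\le AS_{k-1}/n$.

### 2.5. Comments on the assumptions

For a stationary series, the matrix condition in Assumption 1 holds when the spectral density is bounded above and below. In general it implies
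$$\sum_tR_{st}^2\le A\quad\text{for every }s,\qquad S_1\le An.\tag{2.2}$$

Assumption 2 says that each link has generative exponent $k$. A fixed link of exponent $k$ that is bounded below is of type I or II for some $A$, and type I is the generic case. Both types occur for every $k$. Indeed, $h_0,\dots,h_{k+1}$ are linearly independent on $[-1,1]$, so a bounded function $g$ can have any prescribed coefficients up to order $k+1$. One then takes $p(1\mid z)=\frac12+\epsilon g(z)$ with $\epsilon$ small.

Assumption 3 is needed only for the lower bound for type II. It holds for stationary series whose absolute autocorrelation is non-increasing, and for the autoregressions of Section 5.1.

## 3. Recovery of the index

### 3.1. A weighted $U$-statistic

For $j=k,k+1$, define the score $\psi_{t,j}(y)=\hat p_{t,y}(j)-\mathbb E\hat p_{t,Y_t}(j)$, which is bounded by $2$. Its regression $b_{t,j}(z)=\mathbb E[\psi_{t,j}(Y_t)\mid Z_t=z]$ satisfies
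$$\operatorname{rank}b_{t,j}\ge k,\qquad \hat b_{t,j}(j)=\lambda_{t,j}^2.\tag{3.1}$$
Our initial estimator is
$$V=\sum_{(s,t)\in I_n^2}R_{st}^k\,\psi_{s,k+1}(Y_s)\,\psi_{t,k}(Y_t)\,X_s.\tag{3.2}$$
No function of a single response is correlated with a covariate. For type I links, however, the product of two scores in (3.2) has covariance of order $R_{st}^k$ with $Z_s$.

### 3.2. Upper bounds

**Theorem 3.1.** *There are $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\rho\le c$. Then $\theta$ is efficiently recoverable in each of these cases:*

1. *the links are of type I and $n(\sqrt d+S_k)^{k-2}\ge d^{k-1}(\log d)^C$;*
2. *$n\ge d^{k/2}(\log d)^C$;*
3. *$S_{k-1}\ge d(\log d)^C$.*

**Remark 3.2.** The proof explains the form of (1.1). Up to logarithms, $V$ has overlap $q=\min(1,S_k/d)$, and one power iteration turns a small overlap $q$ into $(n/d)q^{k-1}$. This is a gain when $nq^{k-2}>d$.

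Case 3 uses a spectral method instead. By Hölder's inequality and (2.2),
$$S_{k-1}\le (AnS_k^{k-2})^{1/(k-1)}.\tag{3.3}$$
For type I links, case 3 therefore never improves on case 1 by more than logarithms.

The next result shows that exhaustive search needs only on the order of $d$ observations. The thresholds studied here are thus computational.

**Proposition 3.3.** *Under Assumptions 1 and 2, for each $\epsilon>0$ there is $C_\epsilon$ such that, if $n\ge C_\epsilon d$, a search over at most $C_\epsilon^d$ directions returns $\hat\theta$ with $\mathbb P(\langle\hat\theta,\theta\rangle^2\ge1-\epsilon)\to1$.*

Both proofs are given in Section 7.

## 4. Lower bounds for low-degree estimators

**Theorem 4.1.** *There is $C>0$ with the following property. Let Assumptions 1 and 2 hold, let $D\ge2$, and suppose that*
$$\rho\le D^{-C},\qquad n(\sqrt d+S_k)^{k-2}\le D^{-C}d^{k-1}.$$
*Then*
$$\operatorname{Corr}_D\le\min\Big\{\frac1D,\ D^C\,\frac{\sqrt d+S_k}{d}\Big\}.$$

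Taking $D$ to be a power of $\log d$, Theorems 3.1 and 4.1 establish (1.1) for type I links. Under Assumption 3, the condition on $\rho$ in Theorem 4.1 follows from the other condition by (3.3), after enlarging $C$.

**Theorem 4.2.** *There is $C>0$ with the following property. Let Assumptions 1–3 hold, with links of type II. If $D\ge2$,*
$$n\le D^{-C}d^{k/2}\qquad\text{and}\qquad S_{k-1}\le D^{-C}d,$$
*then $\operatorname{Corr}_D\le1/D$.*

This matches cases 2 and 3 of Theorem 3.1.

Both theorems follow from a criterion involving only the law of $(Z,Y)$. For $\ell,v\ge1$, let $K_{\ell,v}$ be the tensor with entries
$$\kappa(Z_{s_1},\dots,Z_{s_\ell},\iota_{t_1,y_1},\dots,\iota_{t_v,y_v}).$$
Let $K^\circ_{\ell,v}$ be obtained from it by setting to zero the entries with $(t_1,\dots,t_v)\notin I_n^v$.

**Proposition 4.3.** *There is $C_1>0$ with the following property. Let Assumptions 1 and 2 hold, $D\ge2$ and $d^{-1/2}\le q\le1$. If*
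$$d^{-1}q^{\ell-2}\|K^\circ_{\ell,v}\|^2\le D^{-2C_1(\ell+v)}\qquad(\ell,v\ge1,\ \ell+v\le D),\tag{4.1}$$
*then $\operatorname{Corr}_D\le q$.*

**Remark 4.4.** Let the links be of type I, $\rho\le c$ and $S_k/\sqrt d\to\infty$. Write (3.2) as $V=X^\top a$, where $a$ depends only on $Y$. If $Y$ kept its law but were independent of $X$, then $|V|^2/(a^\top Ra)$ would be $\chi^2_d$ on the event $a\neq0$. In model (2.1) it is a $\chi^2_{d-1}$ variable plus $\langle a,Z\rangle^2/(a^\top Ra)$. By (7.3) below, this extra term is at least of order $S_k$ in probability. Independence can therefore be tested consistently, and Theorem 4.1 cannot be deduced from that testing problem.

## 5. Applications

Throughout this section the links satisfy Assumption 2.

### 5.1. Time-varying autoregressions

Let $a$ be a fixed Lipschitz function on $[0,1]$, not identically zero, and let $\gamma>0$. With independent standard Gaussian vectors $X_0,\varepsilon_1,\varepsilon_2,\dots$, consider the locally stationary model
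$$X_t=r_tX_{t-1}+\sqrt{1-r_t^2}\,\varepsilon_t,\qquad r_t=d^{-\gamma}a(t/n).$$
Here $R_{st}=r_{s+1}\cdots r_t$ for $s<t$. Hence $\|R-I\|_{\rm op}=O(d^{-\gamma})$ and $S_j\asymp nd^{-2j\gamma}$, and Assumption 3 holds for a suitable $A$. Theorems 3.1, 4.1 and 4.2 give the following.

**Corollary 5.1.** *Let $n=\lfloor d^\tau\rfloor$ with $1\le\tau\le k$, and put*
$$\tau^*=\begin{cases}\min\Big\{\dfrac k2,\ 1+\dfrac{2\gamma k(k-2)}{k-1}\Big\}&\text{for links of type I},\\[2mm] \min\Big\{\dfrac k2,\ 1+2\gamma(k-1)\Big\}&\text{for links of type II}.\end{cases}$$
*If $\tau>\tau^*$, then $\theta$ is efficiently recoverable. If $\tau<\tau^*$, then $\operatorname{Corr}_{\lfloor d^\delta\rfloor}\to0$ for some $\delta>0$.*

### 5.2. A short dependent episode

In the same recursion, let $r_t=(\log d)^{-b}$ at $\lfloor d^\beta\rfloor$ consecutive times and $r_t=0$ elsewhere. Here $1/2<\beta<1$, and $b$ is large enough for Theorem 4.1 to apply with $D=\lceil\log^2d\rceil$. For type I links the threshold is, up to logarithms,
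$$n=d^{1+(1-\beta)(k-2)}.$$
This is polynomially smaller than $d^{k/2}$, although the episode contains far fewer observations than there are unknown parameters.

### 5.3. Diffuse dependence

Let $R_{st}=w^{-1}(1-|s-t|/w)_+$ for $s\ne t$, where $w=\lceil d^\gamma\rceil$ and $0<\gamma<1$. Then $\frac12I\preceq R\preceq2I$ and $S_k\asymp nw^{1-2k}$. For type I links the threshold is, up to logarithms,
$$n=\min\big\{d^{k/2},\ d\,w^{(2k-1)(k-2)/(k-1)}\big\}.$$
For every $\gamma$, the long-run variance tends to $2$ and $\|R-I\|_{\rm op}$ tends to $1$. Neither quantity determines the threshold.

## 6. Concluding remarks

Limit theory for time series often proceeds by replacing the data with independent blocks. For the computation of the index, the correlations are themselves useful, and (1.1) measures their value for generic links.

Several cases remain open. Theorem 4.1 does not cover correlations of constant size concentrated on a few times. For type II links without Assumption 3, our upper and lower bounds need not match. The algorithms use $R$ and finitely many Hermite coefficients of the links, and we have not studied adaptation to them. Non-separable covariances and models with several indices are also not treated.

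## 7. Mathematical developments

The three technical lemmas used below are proved at the end of this section.

### Proof of Theorem 3.1

Put $L=\lceil\log_2d\rceil+2$. Let $\mathbf H(g)$ be the symmetric tensor of order $k$ such that $\langle\mathbf H(g),u^{\otimes k}\rangle=h_k(\langle g,u\rangle)$ for all unit vectors $u$. For a standard Gaussian vector $g$ and any tensor $B$, we have $\mathbb E\langle\mathbf H(g),B\rangle^2\le\|B\|^2$.

**Step 1. Copies with independent noise.** We use Gaussian cloning, as in [4]. The matrix $R^{-1/2}X$ has independent standard normal entries. Draw $L-1$ further such matrices, and combine the $L$ matrices by an orthogonal matrix whose first column has entries $L^{-1/2}$. This gives independent standard Gaussian matrices $X^{(0)},\dots,X^{(L-1)}$. Write
$$X^{(i)}=\zeta^{(i)}\theta^\top+W^{(i)},\qquad\zeta^{(i)}=X^{(i)}\theta,$$
and let $\mathcal G$ be generated by $Y$ and all the $\zeta^{(i)}$. The vector $Z$ is $\mathcal G$-measurable. The rows of the $W^{(i)}$ are independent $N(0,I-\theta\theta^\top)$ vectors, independent of $\mathcal G$. Consequently
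$$T_i:=\sum_t\psi_{t,k}(Y_t)\mathbf H(X^{(i)}_t)=\beta_i\theta^{\otimes k}+\Xi_i,\qquad\beta_i=\sum_t\psi_{t,k}(Y_t)h_k(\zeta_t^{(i)}),$$
where, given $\mathcal G$, $\Xi_i$ is a sum of independent centered tensors.

We have $\operatorname{Cov}(Z_s,\zeta^{(i)}_t)=L^{-1/2}(R^{1/2})_{st}$ and $A^{-1/2}\le(R^{1/2})_{tt}\le1$. By (3.1), $\mathbb E\beta_i\gtrsim nL^{-k/2}$. By Lemma A.2(a), the summands of $\beta_i$ at times $s$ and $t$ have covariance $O(|R_{st}|+|(R^{1/2})_{st}|)$. The rows of $R$ and $R^{1/2}$ have bounded Euclidean norms, so $\operatorname{Var}\beta_i\lesssim n^{3/2}$.

By Chebyshev's inequality, there is an event in $\mathcal G$ of probability tending to one on which, for all $i$,
$$\beta_i\ge cnL^{-k/2},\qquad\sum_t\sum_{j=0}^kh_j(\zeta^{(i)}_t)^2\le2(k+1)n .$$
We work on this event. Expand $\langle\mathbf H(\zeta\theta+W),B\rangle=\sum_{j\le k}h_j(\zeta)Q_j(W)$, where $\sum_j\mathbb EQ_j^2\le\|B\|^2$. The Cauchy–Schwarz inequality gives
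$$\mathbb E\big[\langle\Xi_i,B\rangle^2\mid\mathcal G,W^{(0)},\dots,W^{(i-1)}\big]\lesssim n\|B\|^2\tag{7.1}$$
for every $B$ that is measurable with respect to the conditioning.

**Step 2. Amplification.** Suppose that a unit vector $u_0$, computed from $Y$ and $X^{(0)}$, satisfies $\mathbb P(\langle u_0,\theta\rangle^2\ge q)\to1$, where
$$1/d\le q\le1,\qquad nq^{k-2}\ge dL^{k+3}.\tag{7.2}$$
Let $u_i$ be the normalization of the vector $T_i[u_{i-1}^{\otimes(k-1)}]$, and put $\alpha_i=|\langle u_i,\theta\rangle|$. We show that $\alpha_{L-1}\to1$ in probability.

By (7.1), outside an event of probability $O(1/L)$, each vector $\Xi_i[u_{i-1}^{\otimes(k-1)}]$ has norm at most $L\sqrt{nd}$, and its component along $\theta$ has modulus at most $L\sqrt n$. With $\varepsilon=CL^{1+k/2}\sqrt{d/n}$, this yields
$$\alpha_i\ge\frac{\alpha_{i-1}^{k-1}-\varepsilon/\sqrt d}{\alpha_{i-1}^{k-1}+\varepsilon}.$$
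If $\alpha_{i-1}\ge d^{-1/2}$ and $\alpha_{i-1}^{k-2}\ge8\varepsilon$, the numerator is at least $\frac78\alpha_{i-1}^{k-1}$, and hence $\alpha_i\ge\min\{2\alpha_{i-1},1/3\}$.

By (7.2), $\varepsilon=o(q^{(k-2)/2})$. The two conditions therefore hold initially and are preserved. Thus $\alpha_{L-2}\ge1/3$, and the last iteration gives $\alpha_{L-1}\ge1-C\varepsilon\to1$.

**Step 3. Case 2.** Let $r=1$ if $k$ is odd and $r=2$ if $k$ is even. Contracting $T_0$ with $(k-r)/2$ identity matrices gives $\beta_0\theta^{\otimes r}+\Xi'$. By (7.1),
$$\mathbb E[\langle\Xi',B\rangle^2\mid\mathcal G]\lesssim nd^{(k-r)/2}\|B\|^2.$$

Let $r=1$. With probability tending to one, $\langle\Xi',\theta\rangle^2\le L^2nd^{(k-1)/2}=o(\beta_0^2)$ and $|\Xi'|^2\le L^2nd^{(k+1)/2}$. The normalized vector then has overlap at least
$$c\min\{1,\ nL^{-k-2}d^{-(k+1)/2}\}\ge d^{-1/2}.$$

Let $r=2$. Then $\mathbb E[|\Xi'u|^2\mid\mathcal G]\lesssim nd^{k/2}$ for every unit vector $u$. The contraction of $\mathbf H(X_t^{(0)})$ has expected squared Hilbert–Schmidt norm at most $d^{k/2+1}$. By Lemma A.2(b) with $p\asymp\log n$, and conditional Jensen's inequality for the centering, the largest squared norm of a summand of $\Xi'$ has expectation $O(L^kd^{k/2+1})$. Since $n\ge d$, Lemma A.3 applied given $\mathcal G$ shows that
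$$\|\Xi'\|_{\rm op}=O_{\mathbb P}\big(L^{1+k/2}(nd^{k/2})^{1/2}\big)=o_{\mathbb P}(\beta_0).$$
The leading eigenvector therefore has overlap tending to one.

For either parity, Step 2 applies with $q=d^{-1/2}$.

**Step 4. Case 1.** If $S_k\le\sqrt d$, we are in case 2 after adjusting $C$. So let $S_k>\sqrt d$. Write $V=X^\top a$, where
$$a_s=\psi_{s,k+1}(Y_s)\sum_{t\ne s}R_{st}^k\psi_{t,k}(Y_t).$$
The identity $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$, together with (3.1) and Mehler's formula, gives for $s\neq t$
$$\mathbb E\big[Z_s\psi_{s,k+1}(Y_s)\psi_{t,k}(Y_t)\big]=R_{st}^k\big(\sqrt{k+1}\,\lambda_{s,k+1}^2\lambda_{t,k}^2+O(\rho)\big).$$
Hence $\mathbb E\langle a,Z\rangle\gtrsim S_k$ when $\rho\le c$. By Lemma 7.2, $\operatorname{Var}\langle a,Z\rangle\lesssim S_k^{3/2}$.

The centered variables $\psi_{t,k}(Y_t)$ have covariances $O(R_{tt'}^2)$, so their covariance matrix has bounded operator norm by (2.2). We conclude that
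$$\mathbb P(\langle a,Z\rangle\ge cS_k)\to1,\qquad\mathbb E|a|^2\lesssim S_k.\tag{7.3}$$

Now evaluate the statistic on $\sqrt L\,R^{1/2}X^{(0)}=X+\sqrt{L-1}\,X'$, where $X'$ is a copy of $X$ independent of $(X,Y)$. Its component along $\theta$ is $\langle a,Z\rangle+O_{\mathbb P}(\sqrt{LS_k})$. Its orthogonal part has expected squared norm $O(LdS_k)$. With probability tending to one, its normalization $u_0$ has overlap at least
$$q=c\min\{1,\ S_k/(dL^2)\}.$$
The hypothesis gives $nS_k^{k-2}\gtrsim d^{k-1}L^C$. Since $S_k\le An$, it also gives $n\gtrsim dL^{C/(k-1)}$. For $C$ large, (7.2) follows, and Step 2 applies.

**Step 5. Case 3.** Put $B_{st}=R_{st}^{k-1}\psi_{s,k}(Y_s)\psi_{t,k}(Y_t)$ for $s\ne t$, and $B_{ss}=0$. Then $\|B\|^2\lesssim S_{k-1}$, and $\|B\|_{\rm op}\lesssim1$ by (2.2). Writing $X=Z\theta^\top+W$, we have
$$\begin{aligned}X^\top BX-\operatorname{tr}(BR)I={}&\big(Z^\top BZ-\operatorname{tr}(BR)\big)\theta\theta^\top+\big(W^\top BZ\theta^\top+\theta Z^\top BW\big)\\&+\big(W^\top BW-\operatorname{tr}(BR)(I-\theta\theta^\top)\big).\end{aligned}$$

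The function $zb_{t,k}(z)$ has rank $k-1$, with leading coefficient $\sqrt k\,\lambda_{t,k}^2$. As in Step 4,
$$\mathbb EZ^\top BZ\gtrsim S_{k-1},\qquad|\mathbb E\operatorname{tr}(BR)|\lesssim S_k\le\rho^2S_{k-1},\qquad\mathbb E|BZ|^2\lesssim S_{k-1}.$$
By Lemma 7.2, the coefficient of $\theta\theta^\top$ exceeds $cS_{k-1}$ with probability tending to one.

The matrix $W$ is independent of $(Z,Y)$, so the second term has norm $O_{\mathbb P}(\sqrt{dS_{k-1}})$. For the third, apply Bernstein's inequality for Gaussian quadratic forms on a $1/4$-net of the sphere with at most $9^d$ points. Its operator norm is $O_{\mathbb P}(\sqrt d\,\|B\|+d\|B\|_{\rm op})$. Both terms are $o_{\mathbb P}(S_{k-1})$, so the leading eigenvector is consistent. $\square$

### Proof of Proposition 3.3

Fix a small $\delta>0$ and a bounded function $\chi$ with $\|\chi-h_k\|_{L^2(\mu)}\le\delta$. For a unit vector $u$, put
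$$Q(u)=\frac1n\sum_t\psi_{t,k}(Y_t)\chi(\langle u,X_t\rangle).$$
By (3.1), $|\mathbb EQ(u)-\bar\lambda\langle u,\theta\rangle^k|\le2\delta$, where $\bar\lambda=n^{-1}\sum_t\lambda_{t,k}^2\ge A^{-2}$.

Generate $Y_t$ from $Z_t$ and an extra independent standard normal variable. The summands of $Q(u)$ are then bounded functions of standard Gaussian vectors whose joint covariance is at most $AI$. Lemma A.2(c) and Hoeffding's lemma give
$$\mathbb P(|Q(u)-\mathbb EQ(u)|>\delta)\le2e^{-c_\delta n}.$$
Let $\hat\theta$ maximize $Q$ over a $\delta$-net with at most $(3/\delta)^d$ points. If $n\ge C_\delta d$, a union bound shows that $\langle\hat\theta,\theta\rangle^k\ge(1-\delta)^k-6A^2\delta$ with probability tending to one. $\square$

### Proof of Proposition 4.3

**Step 1. The prior.** A uniform direction is a Haar rotation of a vector with independent coordinates $\pm d^{-1/2}$. Condition on the rotation. The model and the class of estimators are invariant under rotations, so it suffices to prove the bound for this product prior.

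Its cumulant tensor $\kappa_b(\theta)$ of order $b$ is diagonal and vanishes for odd $b$. Cauchy's estimate for $\log\cosh$ on the unit disc gives
$$\|\kappa_b(\theta)\|\le b!\,d^{(1-b)/2}.\tag{7.4}$$

**Step 2. A cumulant identity.** Let $\xi=(X,\iota)$. Expand
$$\Gamma(\omega)=\frac{\mathbb E[xe^{\langle\omega,\xi\rangle}]}{\mathbb Ee^{\langle\omega,\xi\rangle}}=\sum_j\Gamma_j[\omega^{\otimes j}],$$
where the matrix-valued tensors $\Gamma_j$ need not be symmetric. For every matrix-valued polynomial $f$,
$$\mathbb E\langle x,f(\xi)\rangle=\sum_j\langle\Gamma_j,\mathbb E\nabla^jf(\xi)\rangle.\tag{7.5}$$
Indeed, for a constant matrix times $e^{\langle\omega,\xi\rangle}$, this is the definition of $\Gamma$. Comparing coefficients in $\omega$ gives it for all monomials. Formula (7.5) is a multivariate form of the cumulant expansion in [2].

We always write $f\in\mathcal P_D^{d\times d}$ in *reduced* form, in which no monomial contains two indicators with the same time. Then $\nabla^jf$ vanishes at entries where two response indices share a time. In (7.5) we may therefore replace $\Gamma_j$ by the tensor $\Gamma_j^\circ$ in which those entries are set to zero. Iterating Lemma 7.3 gives
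$$\operatorname{Corr}_D\le\sum_{j\le D}(2A^3D^2)^{j/2}\|\Gamma_j^\circ\|.\tag{7.6}$$

**Step 3. Computation of $\Gamma$.** In distribution, $X=Z\theta^\top+X'(I-\theta\theta^\top)$, where $X'$ has independent $N(0,R)$ columns and $\theta$, $(Z,Y)$, $X'$ are independent. Put $\Lambda(w,u)=\log\mathbb Ee^{\langle w,Z\rangle+\langle u,\iota\rangle}$ and
$$H(w,u)=\Lambda(w,u)-\Lambda(w,0)-\Lambda(0,u)=\sum_{\ell,v\ge1}\frac{K_{\ell,v}[w^{\otimes\ell},u^{\otimes v}]}{\ell!\,v!}.$$
Since $\Lambda(w,0)=w^\top Rw/2$, for $\omega=(T,u)$ we have
$$\mathbb E[e^{\langle\omega,\xi\rangle}\mid\theta]=\exp\big\{\tfrac12\operatorname{tr}(T^\top RT)+\Lambda(0,u)+H(T\theta,u)\big\}.$$
The first two terms cancel in $\Gamma$. As $\mathbb Ex=0$, it follows that
$$\Gamma(T,u)=\sum_{r\ge1}\frac1{r!}\,\kappa\big(x,\underbrace{H(T\theta,u),\dots,H(T\theta,u)}_{r}\big),$$
with cumulants taken over $\theta$.

Expand each copy of $H$ and apply Lemma A.1(b). Up to the order of its indices, $\Gamma_j$ becomes a sum, with coefficients in $[0,1]$, of the tensors
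$$\bigotimes_{i=1}^rK_{\ell_i,v_i}\otimes\bigotimes_{B\in\pi}\kappa_{|B|}(\theta),\qquad\sum_i(\ell_i+v_i)=j.\tag{7.7}$$
Here $\pi$ partitions the $N=2+\sum_i\ell_i$ factors $\theta$ into blocks of even size. It must connect the $r+1$ groups of factors, whose sizes are $2,\ell_1,\dots,\ell_r$.

**Step 4. Counting powers of $d$.** Even block sizes give $N-|\pi|\ge N/2$. The incidence multigraph of groups and blocks is connected, with $N$ edges and $r+1+|\pi|$ vertices. Hence also $N-|\pi|\ge r$.

Write $q=d^{-a}$ with $0\le a\le1/2$. A convex combination of the two inequalities gives $N-|\pi|\ge aN+(1-2a)r$, that is,
$$d^{|\pi|-N}\le q^2\prod_{i=1}^r\frac{q^{\ell_i-2}}d .$$
By (7.4) and (4.1), the part of (7.7) that survives in $\Gamma_j^\circ$ has norm at most $N^NqD^{-C_1j}$.

Here $j\ge2$ and $N\le j+1\le2D$. There are at most $2^j$ sequences $(\ell_1,v_1,\dots,\ell_r,v_r)$, and at most $N^N$ partitions for each. Therefore $\|\Gamma_j^\circ\|\le q\,(16D^{3-C_1})^j$. For $C_1$ large, (7.6) is at most $q\sum_{j\ge2}2^{-j}\le q$. $\square$

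### Proof of Theorems 4.1 and 4.2

Let $\eta=D^{-C_2}$, where $C_2\ge8$ is fixed in Step 2. For each theorem we shall choose $q$ such that
$$d^{-1/2}\le q\le\eta,\qquad\rho^2\le\eta,\qquad nq^{k-2}\le\eta d,\qquad S_{k-1}\le A\eta d.\tag{7.8}$$
In particular $D^3\rho\le1/2$, so Lemma 7.1 applies for all $v\le D$.

**Step 1. Size of the cumulants.** Tilting the law by $e^{\langle w,Z\rangle}$ shifts $Z$ by $Rw$. Responses at distinct times are conditionally independent. Hence, for $\mathbf t\in I_n^v$, the slice of $K_{\ell,v}$ at $(\mathbf t,\mathbf y)$ is $R^{\otimes\ell}\nabla^\ell\Phi(0)$, where
$$\Phi(z)=\kappa\big(p_{t_1}(y_1\mid Z_{t_1}+z_{t_1}),\dots,p_{t_v}(y_v\mid Z_{t_v}+z_{t_v})\big).$$
The map $R^{\otimes\ell}$ has norm at most $A^\ell$. The tensor $\nabla^\ell\Phi(0)$ has at most $v^\ell$ non-zero entries, and there are at most $A^v$ choices of $\mathbf y$.

For $v=1$, the only possible non-zero entry is $\sqrt{\ell!}\,\hat p_{t,y}(\ell)$, which vanishes if $\ell<k$.

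For $v\ge2$, expand each entry by Lemma 7.1. Every vertex of a connected multigraph has positive degree. By Assumption 2, a non-zero term therefore requires $g_i+\nu_i\ge k$ at every vertex, and hence at least $(vk-\ell)/2$ edges. Lemma 7.1(b) gives, for $\ell+v\le D$,
$$\|K^\circ_{\ell,1}\|^2\le D^{C_3(\ell+1)}\,n\,\mathbb 1\{\ell\ge k\},\qquad\|K^\circ_{\ell,v}\|^2\le D^{C_3(\ell+v)}S_j\quad(v\ge2),\tag{7.9}$$
where
$$j=\max\Big\{1,\ \Big\lceil k-\frac\ell2+\frac{(v-2)(k-2)}2\Big\rceil\Big\}.\tag{7.10}$$
The constant $C_3$ does not depend on $C_2$.

**Step 2. The cases $v=1$ and $\ell\ge2$.** We shall prove, for a constant $C_4$ not depending on $C_2$, that
$$d^{-1}q^{\ell-2}\|K^\circ_{\ell,v}\|^2\le D^{C_4(\ell+v)}\eta^{(\ell+v)/(2k)}.\tag{7.11}$$
Fixing $C_2\ge2k(C_4+2C_1)$ then yields (4.1), so that $\operatorname{Corr}_D\le q\le1/D$.

For $v=1$ and $\ell\ge k$, (7.8) gives $nq^{\ell-2}/d\le\eta^{1+\ell-k}$. Since $1+\ell-k\ge(\ell+1)/(k+1)$, (7.11) follows.

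Let $\ell,v\ge2$. By (2.2) and (7.8), $S_1\le A\eta d\,q^{2-k}$. Interpolate between $S_1$ and $S_{k-1}$ by Hölder's inequality, and use $\rho^2\le\eta$ for larger indices. This gives
$$S_j\le\begin{cases}A\eta d\,q^{-(k-1-j)},&1\le j\le k-1,\\ A\eta d\,\eta^{\,j-k+1},&j\ge k-1.\end{cases}$$
By (7.10), $k-1-j\le\ell/2-1\le\ell-2$. In both ranges, therefore, $q^{\ell-2}S_j/d\le A\eta^{\ell+j-k}$. Finally,
$$\ell+j-k\ge\frac{\ell+v-2}2\ge\frac{\ell+v}4,$$
which proves (7.11). Only the case $\ell=1$, $v\ge2$ remains.

**Step 3. Completion of Theorem 4.1.** Take $q=(\sqrt d+S_k)/(\eta d)$. Then $q\ge d^{-1/2}$ and $S_k\le\eta dq$. For $C$ large, the hypotheses give $\rho^2\le\eta$ and $nq^{k-2}\le\eta^kd$. As $n\ge d$, it follows that $q\le\eta$. By (3.3), $S_{k-1}\le A\eta d$. Thus (7.8) holds.

For $\ell=1$, (7.10) gives $j-k\ge\max\{0,(v-3)/2\}$. Hence
$$\frac{S_j}{qd}\le\eta^{\,j-k}\frac{S_k}{qd}\le\eta^{1+j-k}\le\eta^{(v+1)/4}.$$
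This proves (7.11). The conclusion $\operatorname{Corr}_D\le q$ contains both bounds of the theorem.

**Step 4. Completion of Theorem 4.2.** Take $q=(\eta^kd/n)^{1/(k-2)}$. For $C$ large, the hypotheses and Assumption 3 give $d^{-1/2}\le q\le\eta$, $S_{k-1}\le\eta d$, and
$$\rho^{2k-2}\le\max_s\sum_{t\ne s}R_{st}^{2k-2}\le q^{k-2}\le\eta^k.\tag{7.12}$$
Thus (7.8) holds. Since $2(k-2)\ge k-1$, we also have $\rho^4\le q$.

Let $\ell=1$, and replace $j$ by $j'=\max\{j,k+1\}$. By Lemma 7.1(b), the multigraphs with at least $v+j'-2$ edges contribute at most $D^{C(1+v)}S_{j'}$ to the squared norm, with a constant in the exponent that does not depend on $C_2$. Moreover,
$$\frac{S_{j'}}{qd}\le\frac{S_{k-1}\,\rho^4\,\eta^{\,j'-k-1}}{qd}\le\eta^{\,j'-k}\le\eta^{(v+1)/6},$$
because $j'-k\ge\max\{1,(v-3)/2\}$. This suffices for (7.11).

It remains to examine multigraphs with fewer edges. By (7.10), $j'=j$ whenever $(v-2)(k-2)\ge2$, so only two cases arise.

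- Let $v=2$. With $e$ edges, the two Hermite coefficients have orders $e$ and $e+1$. For type II links their product vanishes unless $e\ge k+2$. No term has been omitted.
- Let $v=k=3$. The omitted multigraphs have four edges. The degrees must then be $2,3,3$, so the multigraph is a triangle with one doubled edge. By Cauchy–Schwarz and (7.12), its contribution to the squared norm is at most a constant times
$$\sum_{(s,t,u)\in I_n^3}R_{su}^4R_{st}^2R_{tu}^2\le S_2\max_s\sum_{t\ne s}R_{st}^4\le\eta dq .$$

Thus (7.11) holds in every case. $\square$

### Technical lemmas

Let $v\ge2$, and let $\nu\in\mathbb N_0^v$ have coordinates summing to $\ell\ge0$. Let $f_{i,t}$, for $i\le v$ and $t\le n$, have norm at most one in $L^2(\mu)$. Consider a multigraph $G$ on $\{1,\dots,v\}$ without loops, with multiplicities $G_{ii'}$, degrees $g_i$ and $e(G)$ edges. For $\mathbf t\in I_n^v$, put
$$w_{\mathbf t}(G)=\prod_{i<i'}\frac{R_{t_it_{i'}}^{G_{ii'}}}{G_{ii'}!}\ \prod_i\sqrt{(g_i+\nu_i)!}\;\hat f_{i,t_i}(g_i+\nu_i).$$

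**Lemma 7.1.** *Let Assumption 1 hold, and let $v^3\rho\le1/2$.*

*(a) The derivative $\partial_z^\nu$ at $z=0$ of $\mathbb E\prod_if_{i,t_i}(Z_{t_i}+z_i)$ equals $\sum_Gw_{\mathbf t}(G)$. For the joint cumulant of these variables, the same holds with the sum restricted to connected $G$. Moreover, with $0^0=1$,*
$$|w_{\mathbf t}(G)|\le(2\ell)^{\ell/2}(2v)^{e(G)}\prod_{i<i'}|R_{t_it_{i'}}|^{G_{ii'}}.\tag{7.13}$$

*(b) For every integer $j\ge1$,*
$$\sum_{\mathbf t\in I_n^v}\Bigg(\sum_{\substack{G\ \mathrm{connected}\\ e(G)\ge v+j-2}}|w_{\mathbf t}(G)|\Bigg)^2\le4(2\ell)^\ell\,v^{8v+6j}A^vS_j .$$

*Proof.* We have $(g_i+\nu_i)!\le2^{g_i+\nu_i}g_i!\,\nu_i!$. The multinomial coefficient $g_i!/\prod_{i'}G_{ii'}!$ is at most $v^{g_i}$. Together these give (7.13). At most $(v^2/2)^e$ multigraphs have $e$ edges, so the series in (a) converge absolutely.

For polynomials $f_{i,t}$, the identities follow from Lemma A.1(a). The covariance matrix of $(Z_{t_i})_i$ is strictly below $2I$, because $v\rho<1$. Its density with respect to $\mu^{\otimes v}$ is therefore square integrable, and so are the derivatives of that density with respect to a shift. Both sides of the identities are thus continuous in each $f_{i,t}\in L^2(\mu)$. This proves (a).

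For (b), let $m_{\mathbf t}=\max_{i<i'}|R_{t_it_{i'}}|$, and let $\tau_{\mathbf t}$ be the largest product of the numbers $|R_{t_it_{i'}}|$ over a spanning tree. Every connected multigraph contains a spanning tree. The inner sum is therefore at most
$$(2\ell)^{\ell/2}\sum_{e\ge v+j-2}v^{3e}\tau_{\mathbf t}\,m_{\mathbf t}^{\,e-v+1}\le2(2\ell)^{\ell/2}v^{3(v+j)}\tau_{\mathbf t}\,m_{\mathbf t}^{\,j-1}.$$
Some maximizing tree contains a heaviest edge: add that edge and delete another edge of the resulting cycle. Order the vertices so that the first two form the heaviest edge and each later vertex is joined in the tree to an earlier one. There are at most $v!\,(v-1)!$ orderings and choices of parents.

Now sum $\tau_{\mathbf t}^2m_{\mathbf t}^{2j-2}$ over the times, starting from the last vertex. By (2.2), each later vertex contributes at most $A$, and the first two contribute $S_j$. $\square$

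**Lemma 7.2.** *Let Assumptions 1 and 2 hold, and let $\rho\le1/128$. Let $F_t=Z_t^a\psi_t(Y_t)$ and $F_t'=Z_t^{a'}\psi'_t(Y_t)$, where $\psi_t,\psi'_t\in\{\psi_{t,k},\psi_{t,k+1}\}$. If $(j,a,a')$ is $(k,1,0)$, $(k,0,0)$ or $(k-1,1,1)$, then*
$$\operatorname{Var}\sum_{s\ne t}R_{st}^jF_sF_t'\lesssim S_j+S_j^{3/2}.$$

*Proof.* The regressions of $F_t$ and $F'_t$ on $Z_t$ have ranks at least $k-a$ and $k-a'$, both at least $2$. These variables are thus centered, and their covariances at times $s,t$ are $O(R_{st}^2)$. In a joint moment, factors at distinct times may be replaced by their regressions. Write the variance as
$$\sum R_{st}^jR_{s't'}^j\operatorname{Cov}(F_sF'_t,F_{s'}F'_{t'}).$$
Terms with $\{s,t\}=\{s',t'\}$ contribute $O(S_j)$.

Suppose that the two pairs share exactly one time. Call it $s$, and call the other two $t,t'$. In Lemma 7.1(a) with $v=3$, a non-zero term has degree at least two at $t$ and at $t'$. It therefore contains a double edge $tt'$, or the triangle, or double edges $st$ and $st'$. By (7.13), the joint moment is $O(R_{tt'}^2+R_{st}^2R_{st'}^2)$, and the product of the means satisfies the same bound. Using $2|R_{st}R_{st'}|^j\le R_{st}^{2j}+R_{st'}^{2j}$ and (2.2), these terms contribute $O(S_j)$.

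For four distinct times, the covariance is a fourth cumulant plus $O(R_{ss'}^2R_{tt'}^2+R_{st'}^2R_{ts'}^2)$. The latter part contributes $O(S_j)$ in the same way. Each non-zero multigraph in the cumulant has at least $2k-a-a'\ge j+2$ edges. By Lemma 7.1(b), the squared cumulants sum to $O(S_j)$. By Cauchy–Schwarz, their contribution is $O(S_j^{3/2})$. $\square$

**Lemma 7.3** (Markov–Bernstein inequality)**.** *Under Assumptions 1 and 2, for every fixed $\theta$ and every reduced $f\in\mathcal P_D$,*
$$\mathbb E|\nabla f(X,\iota)|^2\le2A^3D^2\,\mathbb Ef(X,\iota)^2 .$$

*Proof.* Let $g$ be a sum of functions each involving at most $D$ members of an independent family. Let $\operatorname{Var}_i$ denote the variance in the $i$th variable alone. In the Hoeffding decomposition $g=\sum_Sg_S$, only sets with $|S|\le D$ occur. Hence
$$\sum_i\mathbb E\operatorname{Var}_ig=\sum_S|S|\,\mathbb Eg_S^2\le D\,\mathbb Eg^2.\tag{7.14}$$

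*Derivatives in $\iota$.* Since $f$ is reduced, $\partial f/\partial\iota_{t,y}$ is the difference between the values of $f$ at $Y_t=y$ and at $Y_t=0$. Given $X$, the responses are independent and take each value with probability at least $1/A$. So $\sum_y(\partial f/\partial\iota_{t,y})^2\le A^2\operatorname{Var}_tf$. By (7.14), $\mathbb E|\nabla_\iota f|^2\le A^2D\,\mathbb Ef^2$.

*Derivatives in $X$.* Rotate the coordinates so that $\theta$ is the first basis vector. Write $X=A^{-1/2}W+X'$, where $W$ has independent standard normal entries and $X'$ is independent of $W$, with $N(0,R-A^{-1}I)$ columns.

Given $X'$ and $Y$, Bayes' formula shows that the entries of $W$ are independent. The entry $W_{t1}$ has density proportional to $p_t(Y_t\mid A^{-1/2}w+X'_{t1})$ with respect to $\mu$, and the other entries have law $\mu$. Each of these laws $\mu'$ thus satisfies $A^{-1}\mu\le\mu'\le A\mu$.

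For a polynomial $P$ in one variable of degree at most $D$, the Hermite expansion gives
$$\int (P')^2\,d\mu'\le A\int (P')^2\,d\mu\le AD\operatorname{Var}_\mu P\le A^2D\operatorname{Var}_{\mu'}P .$$
Apply this to each entry of $W$ and use (7.14). We obtain $\mathbb E|\nabla_Wf|^2\le A^2D^2\,\mathbb Ef^2$. Since $\nabla_Xf=A^{1/2}\nabla_Wf$, the lemma follows. $\square$

## References

1. A. Ait-Saïdi, F. Ferraty, R. Kassa, P. Vieu, Cross-validated estimations in the single-functional index model, *Statistics*, **42** (2008), 475–494.
2. A. D. Barbour, Asymptotic expansions based on smooth functions in the central limit theorem, *Probab. Theory Related Fields*, **72** (1986), 289–303.
3. S. Bouzebda, Weak convergence of the conditional single index $U$-statistics for locally stationary functional time series, *AIMS Math.*, **9** (2024).
4. M. Brennan, G. Bresler, W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, *Conference on Learning Theory*, 2018.
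5. N. H. Bshouty, E. Mossel, R. O'Donnell, R. A. Servedio, Learning DNF from random walks, *J. Comput. System Sci.*, **71** (2005), 250–265.
6. W. K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.*, **280** (2015), 643–689.
7. E. Cornacchia, D. Mikulincer, E. Mossel, Low-dimensional functions are efficiently learnable under randomly biased distributions, *Conference on Learning Theory*, 2025.
8. E. Cornacchia, D. Mikulincer, E. Mossel, The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently, 2026, arXiv:2605.10237.
9. R. Dahlhaus, Fitting time series models to nonstationary processes, *Ann. Statist.*, **25** (1997), 1–37.
10. A. Damian, J. D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, 2025, arXiv:2506.05500.
11. A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, 2024, arXiv:2403.05529.
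12. F. Ferraty, A. Peuch, P. Vieu, Modèle à indice fonctionnel simple, *C. R. Math. Acad. Sci. Paris*, **336** (2003), 1025–1028.
13. D. Fu, Y. Sohn, Low-degree estimation thresholds in planted hypergraphs and tensor PCA, 2026, arXiv:2605.30113.
14. S. B. Hopkins, T. Schramm, J. Shi, D. Steurer, Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors, *Symposium on Theory of Computing*, 2016.
15. S. Janson, *Gaussian Hilbert Spaces*, Cambridge: Cambridge University Press, 1997.
16. H. Latourelle-Vigeant, T. Misiakiewicz, Statistical-computational trade-offs in learning multi-index models via harmonic analysis, 2026, arXiv:2602.09959.
17. A. Montanari, E. Richard, A statistical model for tensor PCA, *Advances in Neural Information Processing Systems*, 2014.
18. S. Novo, G. Aneiros, P. Vieu, Automatic and location-adaptive estimation in functional single-index regression, *J. Nonparametr. Stat.*, **31** (2019), 364–392.
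19. G. Peccati, M. S. Taqqu, *Wiener Chaos: Moments, Cumulants and Diagrams*, Milan: Springer, 2011.
20. T. Schramm, A. S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.*, **50** (2022), 1833–1858.
21. Y. Sohn, A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, *Symposium on Theory of Computing*, 2025.
22. W. Stute, Conditional $U$-statistics, *Ann. Probab.*, **19** (1991), 812–825.
23. J. A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, In: *High Dimensional Probability VII*, Birkhäuser, 2016.
24. K. Tsirkas, L. Wang, I. Zadik, The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds, 2026, arXiv:2603.20070.
25. M. Vogt, Nonparametric regression for locally stationary time series, *Ann. Statist.*, **40** (2012), 2601–2633.

## Appendix

**Lemma A.1** ([19])**.**

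*(a) (Diagram formula.) Let $g_1,\dots,g_v$ be jointly Gaussian standard variables with correlations $r_{ij}$, and let $f_1,\dots,f_v$ be polynomials. Then*
$$\mathbb E\prod_if_i(g_i)=\sum_G\prod_{i<j}\frac{r_{ij}^{G_{ij}}}{G_{ij}!}\prod_i\int f_i^{(\deg_Gi)}\,d\mu,$$
*where $G$ runs over the loopless multigraphs on $\{1,\dots,v\}$ and $\int f^{(j)}d\mu=\sqrt{j!}\,\hat f(j)$. The joint cumulant is the same sum over connected $G$. The case $v=2$ is Mehler's formula.*

*(b) (Leonov–Shiryaev formula.) Divide finitely many bounded random variables into groups. The joint cumulant of the products within the groups equals $\sum_\pi\prod_{B\in\pi}\kappa(B)$, where $\pi$ runs over the partitions of all the variables whose blocks connect the groups.*

**Lemma A.2.**

*(a) ([15]) The maximal correlation between square integrable functions of two jointly Gaussian vectors equals their largest canonical correlation.*

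*(b) ([15]) If $P$ is a Hilbert-space-valued polynomial of degree at most $k$ in Gaussian variables and $p\ge2$, then $(\mathbb E\|P\|^p)^{1/p}\le C_kp^{k/2}(\mathbb E\|P\|^2)^{1/2}$.*

*(c) ([6]) Let $V_1,\dots,V_n$ be jointly Gaussian standard vectors with joint covariance at most $AI$. For non-negative measurable $f_t$, we have $\mathbb E\prod_tf_t(V_t)\le\prod_t(\mathbb Ef_t(V_t)^A)^{1/A}$.*

**Lemma A.3** ([23])**.** *For independent centered symmetric random $d\times d$ matrices $M_t$, with $d\ge2$,*
$$\Big(\mathbb E\Big\|\sum_tM_t\Big\|_{\rm op}^2\Big)^{1/2}\le C\sqrt{\log d}\,\Big\|\sum_t\mathbb EM_t^2\Big\|_{\rm op}^{1/2}+C\log d\,\Big(\mathbb E\max_t\|M_t\|_{\rm op}^2\Big)^{1/2},$$
*where $C$ is an absolute constant.*
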